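# CERTIFYING RANDOMIZED-RATE SMOOTHING WITH RADIUS-INDEPENDENT SAMPLE BUDGETS VIA RATE LOCALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized smoothing can certify a harmful-content detector against token edits, but the number of detector calls grows with the certified radius. Drawing the corruption rate from a Beta distribution was recently shown to reduce this growth from exponential to polynomial. We show that the remaining growth can be removed without changing the smoothed detector. Our procedure samples only near the rate at which corruption erases the input. For masking, uniform substitution, and deletion, and for every detector, it recovers the infinite-sample version of the earlier certificate up to a relative slack $\varepsilon$. A prescribed radius takes $O(\varepsilon^{-2}\log(2/\alpha))$ samples at confidence $1-\alpha$, independently of the radius, input length, vocabulary size, and decision threshold. When no radius is prescribed, the search for one adds only a doubly logarithmic term. We prove that this term is optimal up to an additive constant among all adaptive procedures, and that the dependence on $\varepsilon$ and $\alpha$ is optimal for masking.

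## 1 INTRODUCTION

A safety filter for a large language model should keep rejecting a harmful request after an attacker edits it. Randomized smoothing gives guarantees of this kind by averaging the filter's decisions over corrupted copies of the request (Cohen et al., 2019; Chen et al., 2025). Each copy costs one model call, so the sample budget limits the number of edits that can be certified.

With a fixed masking rate, the usual certificate needs exponentially many samples in the radius $r$. Anonymous (2027) introduced corruption-rate randomization (CRR), which draws a new rate from $\mathrm{Beta}(a,b)$ for each sample. With unanimous predictions and a sufficiently small threshold, CRR needs $\Theta(r^b\log(1/\alpha))$ samples for masking and deletion, and $O(\sqrt r\log(1/\alpha))$ for uniform substitution.

Most of those samples say little about large attacks. Under masking, a sample at rate $q$ hides $r$ given positions with probability $q^r$. The informative rates therefore lie within about $1/r$ of one, and they have probability of order $r^{-b}$. The certifier controls the rate and can sample this window directly. Three difficulties arise. The right window depends on the unknown detector, and the detector's accuracy need not be monotone in the rate. Moreover, under uniform substitution the output does not reveal the rate, so rates outside the window cannot simply be dropped from the existing certificate. Finally, deletion must handle radii larger than the input length.

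We resolve these difficulties and make three contributions. First, we reduce the cost of a prescribed radius from polynomial to constant for all three kernels, with no unanimity assumption. Second, we find a near-maximal certificate at an additional doubly logarithmic cost. Third, we prove matching lower bounds that allow adaptive queries to arbitrary texts. Our analysis also gives a closed form for the CRR deletion certificate.

## 2 Preliminaries and Related Work

### 2.1 Related Work

Likelihood-ratio certificates for discrete inputs go back to Lee et al. (2019). Chen et al. (2025) express them as knapsack problems for language models, and Huang et al. (2023; 2024) treat edit distance through random deletion. CRR extends these certificates to a random rate. We keep its kernels and its smoothed detector.

Several methods lower the cost of estimating the smoothed probability. They adapt the sample size (Horváth et al., 2022) or use optimal confidence intervals and sequences (Voráček, 2024). Plugging such an estimate into the CRR bound cannot give a radius beyond the infinite-sample one that serves as our benchmark, and samples from the smoothing distribution still reach the informative rates only rarely. Proxy certificates save model calls by accepting marginal guarantees (Zargarbashi et al., 2026), whereas our guarantee holds for each input.

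Two earlier ideas are closest to ours. Double sampling (Li et al., 2022) certifies a smoothed classifier with additional samples from a second, truncated distribution. It concerns Gaussian-type noise, and its large-radius guarantee assumes that the classifier makes no errors on a central region. Bisection on a logarithmic scale, together with the associated counting lower bound, is used to estimate the number of defectives in group testing (Falahatgar et al., 2016; Bshouty et al., 2017). In that problem the response probability is a known monotone function of the unknown count. Here it is arbitrary, and we need kernel-specific arguments to justify each bisection step.

### 2.2 Problem Setup

The input $x$ has $n\ge1$ editable tokens from a vocabulary of size $V$. A rate $Q$ is drawn from $\pi=\mathrm{Beta}(a,b)$, and each token is then selected independently with probability $Q$. Selected tokens are masked, deleted, or replaced by a uniformly chosen different token. The last kernel requires $V\ge3$. Any protected prefix is treated as part of the detector.

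A detector is a function $f$ from corrupted texts to $[0,1]$. A query at $z$ returns the target label with probability $f(z)$, independently of other queries. Write $p_q(x)$ for the mean of $f$ at rate $q$, and put $p(x)=\int p_q(x)\,d\pi(q)$. The ball $\mathcal B_r(x)$ allows $r\le n$ replacements for masking and substitution, and $r$ arbitrary token edits for deletion. Given a threshold $\tau\in(0,1)$, a radius $r$ is *valid* if $p(x')\ge\tau$ throughout $\mathcal B_r(x)$.

Theorem 1 of CRR provides bounds $L_r$ such that, for every detector,

$$p(x)\ge u\quad\Longrightarrow\quad p(x')\ge L_r(u)\ \text{ for all }x'\in\mathcal B_r(x).\tag{1}$$

For uniform substitution, $L_r(u)$ is exactly the minimum of $p(x')$ over all $x'\in\mathcal B_r(x)$ and all detectors with $p(x)\ge u$ (CRR, Proposition 4). For masking and deletion, with $c_k=\mathbb E[Q^k]$,

$$L_r(u)=\frac{c_r}{c_h}\,[u+c_h-1]_+,\qquad h=\min(r,n).\tag{2}$$

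CRR states the deletion bound as a minimum of knapsack problems. Appendix B.2 proves that it equals (2).

Let $R(u)$ be the largest $r$ with $L_r(u)\ge\tau$. We set $R(u)=-1$, meaning abstention, if there is none, and regard abstention as valid. CRR reports $R(\underline p)$ for a lower confidence bound $\underline p$. Whenever that bound is correct, its radius is at most $R(p(x))$, whatever the sample size.

We abbreviate $p=p(x)$ and define

$$\sigma=\begin{cases}\tau+c_n&\text{masking and deletion},\\ \tau&\text{uniform substitution},\end{cases}\qquad\qquad \Delta=1-p+\sigma.\tag{3}$$

Thus $\Delta$ is small exactly when the error, the threshold, and (where it appears) the probability of erasing everything are all small. Throughout, $a$ and $b$ are fixed. Unless stated otherwise, constants depend only on $a$ and $b$, and logarithms are natural.

## 3 Our Method

### 3.1 Proposed Procedure

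Let $q_0$ be the rate that erases the input. It equals $1$ for masking and deletion, and $1-1/V$ for uniform substitution. The *core of mass $w$* is the interval $[q_0-t,q_0]$ of $\pi$-probability $w$, and $t(w)$ denotes its width. The *window* $G(T)$ is $\{q\in[0,1]:|q-q_0|\le T\}$. To *sample from* a set of rates, we draw $Q$ from $\pi$ conditioned on that set, corrupt $x$, and query the detector. The constants $K,A,w_0,W_*$ below are fixed in Appendix B.

**Search.** Start with $y_-=\sigma$ and $y_+=6$. While $W=\log(y_+/y_-)$ exceeds $W_*$, take

$$m=\left\lceil 4K\log(W/\alpha)/\sqrt W\,\right\rceil$$

samples from the core of mass $w=\sqrt{y_-y_+}$. If at least half receive the target label, set $y_+=e^{\sqrt W}w$. Otherwise set $y_-=e^{-\sqrt W}w$. When $W$ is large, a round uses a single sample.

**Refinement at level $y$ and accuracy $\epsilon$.** Put $G_0=\varnothing$. For $j\ge1$, put $G_j=G(Aj\,t(16y))$ if $16y\le w_0$, and $G_j=[0,1]$ otherwise. For $1\le j\le j_1=\lceil\log_2(2/\epsilon)\rceil$, define

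$$S_j=G_j\setminus G_{j-1},\qquad v_j=\frac{\epsilon\,2^{j/4}\sqrt y}{100},\qquad N_j=\left\lceil \frac{\pi(S_j)}{v_j^2}\log\frac{2^{j+2}}{\alpha}\right\rceil.$$

Take $N_j$ samples from $S_j$, and let $F_j$ be the fraction that miss the target label. Set $\widehat g_j=(\sqrt{\pi(S_j)F_j}+v_j)^2$, or $\widehat g_j=0$ if $\pi(S_j)=0$. Return

$$\widehat y=\min_{0\le j\le j_1}\Big(2^{-j}y+\sum_{i=1}^j\widehat g_i\Big).\tag{4}$$

The full procedure runs the search, refines at level $y_+$ with accuracy $\epsilon=\varepsilon e^{-W_*}$, and reports $\widehat r=R(1-\widehat y)$. The number $1-\widehat y$ need not be a lower bound on $p$. We prove that it can nevertheless be used in place of one.

### 3.2 Certified Radius Computation

**Theorem 1** (Certified radius under rate localization). *There is a constant $C=C(a,b)$ such that the following holds for each of the three kernels, every $n,V,\tau$, every input and detector, and all $\varepsilon\in(0,1]$ and $\alpha\in(0,1)$.*

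*(a) The full procedure always uses at most*

$$\log_2\log\frac6\sigma+\frac C{\varepsilon^2}\log\frac2\alpha\tag{5}$$

*samples. With probability at least $1-\alpha$, its radius $\widehat r$ is valid and*

$$\widehat r\ \ge\ R(p-\varepsilon\Delta).\tag{6}$$

*(b) For any prescribed radius $r$, there is a test using at most $C\varepsilon^{-2}\log(2/\alpha)$ samples. If $r$ is not valid, it accepts with probability at most $\alpha$. If $r\le R(p-\varepsilon\Delta)$, it accepts with probability at least $1-\alpha$.*

*Proof sketch.* Call $y$ *safe* if $R(1-y)$ is valid. Consider a core of mass $w$. If the detector fails there with probability at least $\eta$, then $1-p\ge\eta w$. If it succeeds there with probability at least $\eta$, we show that $\eta^{-K}w$ is safe, even if it fails at every other rate. Either observed label therefore nearly halves the logarithmic search interval.

For refinement, we show that all errors outside $G_j$ together cost at most $2^{-j}y$, although $G_j$ has mass only $O(j^{\max(1,b)}y)$. Hence (4) needs only relative accuracy on sets of mass comparable to $y$, and the sample count does not depend on $y$. Appendix B contains the full proof. □

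### 3.3 Theoretical Advantages of Rate Localization

We first compare sample counts in the regime analyzed by CRR. For $r\le n$, let $s_r=c_r$ for masking and deletion. For uniform substitution, let $s_r$ be the overlap bound $\omega_r$ of CRR (Theorem 9 and Equation 69), which has order $r^{-1/2}$ for fixed $V$. In every case $L_r(u)\ge u-1+s_r$.

**Corollary 2** (From polynomial to constant). *If $r\le n$ and $1-p+\tau\le\kappa s_r$ for some $\kappa<1$, then $O((1-\kappa)^{-2}\log(2/\alpha))$ samples certify radius $r$ with probability at least $1-\alpha$.*

*Proof.* We have $\Delta\le2s_r$, using $c_n\le c_r$ for masking and deletion. With $\varepsilon=(1-\kappa)/2$, this gives $L_r(p-\varepsilon\Delta)\ge\kappa s_r-(1-p)\ge\tau$. Apply Theorem 1(b). □

For fixed $\kappa$, the budgets compare as follows. The CRR column assumes unanimous predictions.

| Kernel | CRR | Rate localization |
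|---|---|---|
| Masking | $\Theta(r^b\log(1/\alpha))$ | $O(\log(2/\alpha))$ |
| Deletion | $\Theta(r^b\log(1/\alpha))$ | $O(\log(2/\alpha))$ |
| Uniform substitution | $O(\sqrt r\log(1/\alpha))$ | $O(\log(2/\alpha))$ |

For masking and deletion, the slack in (6) translates into a small relative loss of radius.

**Corollary 3** (Fraction of the infinite-sample radius). *Let $R_\infty=R(p)\ge0$ and $\varepsilon\le1/8$. For masking, and for deletion whenever $R_\infty\le n$ or $1-p\le c_n/2$,*

$$R(p-\varepsilon\Delta)\ge R_\infty-\lceil8\varepsilon(R_\infty+a)/b\rceil.$$

*Proof.* Let $r$ be the right-hand side, which we may assume is nonnegative. Then

$$\frac{c_r}{c_{R_\infty}}=\prod_{k=r}^{R_\infty-1}\Big(1+\frac b{a+k}\Big)\ge1+8\varepsilon.$$

If $R_\infty\le n$, then $1-p+\tau\le c_{R_\infty}$ and $\Delta\le2c_{R_\infty}$. Hence $c_r-(1-p)-\varepsilon\Delta\ge\tau$.

If $R_\infty>n$, then $L_n(p)\ge\tau$ gives $\Delta\le2c_n$. Using $1-p\le c_n/2$ in (2),

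$$L_r(p-\varepsilon\Delta)\ge c_r\Big(1-\frac{1-p}{c_n}-2\varepsilon\Big)\ge(1+8\varepsilon)(1-4\varepsilon)L_{R_\infty}(p)\ge\tau.\qquad\square$$

For masking with small $\sigma$, the largest possible certificate $R(1)$ has order $\sigma^{-1/b}$. At fixed $\varepsilon$ and $\alpha$, the budget (5) is therefore $\log_2\log R(1)+O(1)$. The range of radii covered grows doubly exponentially with the number of samples, compared with polynomial growth under CRR. The next theorem shows that no procedure does better.

**Theorem 4** (Optimality). *Consider any randomized procedure that makes at most $N$ adaptive queries to arbitrary texts. Suppose that, for every input and detector, it returns a valid radius satisfying (6) with probability at least $1-\alpha$.*

*(a) If $\varepsilon\le1$ and $\alpha\le1/2$, then $N\ge\log_2\log(6/\sigma)-C(a,b)$ for every $\tau$, in each of these cases:*

- *masking, for all $n$ and all $V\ge2$;*
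- *deletion, for all $n$ and all $V\ge\log_2(6/\sigma)$;*
- *uniform substitution, for all $V\ge3$ and all $n\ge n_0(a,b,V,\tau)$.*

*(b) For masking with $V\ge2$, $\tau=c_k/2$, $1\le k\le n$, and $\varepsilon,\alpha\le1/8$, we have $N\ge\log(1/(4\alpha))/(86\varepsilon^2)$. This also holds for the test in Theorem 1(b) at radius $k$.*

Appendix C gives the proof.

## 4 Numerical Illustration

We ran no language-model experiments, and the constants in Theorem 1 are large and unoptimized. A single window already gives useful explicit numbers, however.

Take $b=1$, masking or deletion, and $1\le r\le n$. Put $\nu=1-\alpha^{1/N}$ and take $N$ samples from $G=[\nu^{1/r},1]$. If all receive the target label, the Clopper–Pearson bound on the error probability within $G$ is $\nu$. Also

$$\pi(G)\le\frac ar\log\frac1\nu,\qquad \int_Gq^r\,d\pi\ge\frac a{a+r}(1-\nu).$$

Lemma 8 below then certifies, at confidence $1-\alpha$,

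$$p(x')\ge\frac a{a+r}(1-\nu)-\frac ar\,\nu\log\frac1\nu.\tag{7}$$

We evaluate this at the CRR defaults $a=1/9$, $\tau=4.6\times10^{-5}$, and $\alpha=0.01$. Each radius in the table is the largest that CRR masking certifies with the stated number of unanimous samples on a sufficiently long input.

| Radius | Unanimous CRR samples | Unanimous localized samples | Value of (7) |
|---|---|---|---|
| 219 | 10,000 | **5** | $4.68\times10^{-5}$ |
| 1,206 | 100,000 | **23** | $4.69\times10^{-5}$ |

As a check on (2), taking $n=50$ and $10{,}000$ unanimous samples gives deletion radius $1913$. This is the value reported in Table 1 of CRR.

## 5 Conclusion

The polynomial cost of randomized-rate certification comes from sampling rates in proportion to their probability. Localized sampling removes this cost for a prescribed radius, and leaves an optimal doubly logarithmic cost when the radius must be found. Our benchmark is the infinite-sample CRR certificate, which can be smaller than a detector's true robust radius. Because the smoothed detector is unchanged, so is its behavior on benign requests. Our bounds also concern certification only, and do not cover estimating $p(x)$ itself. Measuring the savings on deployed detectors is a natural next step.

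# A NOTATION

| Symbol | Meaning |
|---|---|
| $\beta$ | $\max(1,b)$ |
| $\operatorname{err}(G)$ | $\int_G(1-p_q(x))\,d\pi(q)$; the *total error* is $1-p(x)$ |
| Success on $G$ | $1-\operatorname{err}(G)/\pi(G)$ |
| $c_k^G$ | $\int_Gq^k\,d\pi(q)$ |
| $p^\varphi,\ \operatorname{err}^\varphi$ | The same quantities for another detector $\varphi$ |

A number $y$ is safe exactly when the following holds: whenever some $x'\in\mathcal B_r(x)$ has $p(x')<\tau$, we have $L_r(1-y)<\tau$. Any number larger than a safe number is safe. By (1), every $y\ge1-p$ is safe.

We use two standard bounds for the average $\widehat m$ of $d$ independent Bernoulli variables with mean $m\le\overline m$:

$$\mathbb P\big(|\sqrt{\widehat m}-\sqrt m|\ge s\big)\le2e^{-ds^2},\tag{8}$$

$$\mathbb P(|\widehat m-m|\ge s)\le2\exp\Big(-\frac{ds}2\log\Big(1+\frac s{\overline m}\Big)\Big)\le2\exp\Big(-\frac{ds^2}{2(\overline m+s)}\Big).\tag{9}$$

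The first follows from the Chernoff bound and $\mathrm{KL}(\mathrm{Ber}(u)\|\mathrm{Ber}(v))\ge(\sqrt u-\sqrt v)^2$. The second follows from Bennett's inequality and $(1+z)\log(1+z)-z\ge\frac z2\log(1+z)$.

# B KERNEL DERIVATIONS AND PROOF OF THEOREM 1

### B.1 Window Probabilities

We need only one property of the Beta distribution: enlarging a window increases its mass polynomially.

**Lemma 5** (Window growth). *There are constants $D,D_1\ge1$ such that the following holds. If the core of width $t\le1/3$ has mass $w$, then for $\lambda\ge1$ and $0<\gamma\le1$,*

$$\pi(G(\lambda t))\le D\lambda^\beta w,\qquad \int e^{-\gamma|q-q_0|/t}\,d\pi\le D_1\gamma^{-\beta}w,\tag{10}$$

$$\int_{G(\lambda t)^c}e^{-2\gamma|q-q_0|/t}\,d\pi\le D_1\gamma^{-\beta}e^{-\gamma\lambda}w.\tag{11}$$

*Proof.* Put $u_0=1-q_0\in[0,1/3]$. On $[1/3,1)$ the density of $\pi$ is within constant factors of $(1-q)^{b-1}$. For $z\in[0,1]$, the quantity $1-z^b$ lies between $\min(1,b)(1-z)$ and $\beta(1-z)$. It follows that $w$ is within constant factors of $t(u_0+t)^{b-1}$, and that

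$$\pi(G(T))=O\big(T(u_0+T)^{b-1}\big)\qquad(T\le1/3).$$

This bound also holds for $T>1/3$, where $T(u_0+T)^{b-1}\ge3^{-b}/2$. Taking $T=\lambda t$ and dividing proves the first inequality.

The integral in (10) is at most

$$\sum_{k\ge1}e^{1-k}\pi(G(kt/\gamma))\le D\gamma^{-\beta}w\sum_{k\ge1}k^\beta e^{1-k}.$$

For (11), bound one of the two factors $e^{-\gamma|q-q_0|/t}$ by $e^{-\gamma\lambda}$. □

Set $w_0=1/(D\,200^\beta)$. Since $\pi(G(1))=1$, the core of width $1/200$ has mass at least $w_0$. So $t(w)$ exists and is at most $1/200$ for every $0<w\le w_0$. Also, the sets used in refinement satisfy

$$\pi(G_j)=O(j^\beta y).\tag{12}$$

This follows from (10) when $16y\le w_0$, and from $1<16y/w_0$ otherwise.

Theorem 1 rests on the next two propositions, which we prove for each kernel in B.2 and B.3.

**Proposition 6** (Occasional success on a core). *There is a constant $K\ge4$ with the following property. Let $0<\eta\le1/2$ and $\eta^{-K}\sigma\le w\le w_0$. If the success on the core of mass $w$ is at least $\eta$, then $\eta^{-K}w$ is safe.*

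**Proposition 7** (Errors outside a window). *There is a constant $A\ge1$ with the following property. For $y\ge\sigma$ and $j\ge1$, if $\operatorname{err}(G_j)\le y$, then $\operatorname{err}(G_j)+2^{-j}y$ is safe.*

The proofs work for all sufficiently large $K$ and $A$, so common values serve all three kernels. Proposition 7 is immediate when $16y>w_0$, because then $\operatorname{err}(G_j)=1-p$. We assume $16y\le w_0$ when proving it.

### B.2 Masking and Deletion

Here $q_0=1$, so every core and window is an interval ending at one.

**Lemma 8** (Restricted certificate). *Let $G=[1-T,1]$ with $0<T\le1$, and let $h=\min(r,n)$. Every $x'\in\mathcal B_r(x)$ satisfies*

$$p(x')\ge c_r^G-\operatorname{err}(G)\qquad\text{and}\qquad p(x')\ge\frac{c_r}{c_h}\big[c_h^G-\operatorname{err}(G)\big]_+.\tag{13}$$

*Proof.* For deletion, fix an alignment of cost at most $r$. For masking, align equal positions. Let $\ell$ be the number of matched tokens and $n'$ the length of $x'$. Then $n\le\ell+r$ and $n'\le\ell+r$.

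For a set $I$ of matched tokens, let $z_I$ be the output in which exactly those tokens survive. It is the same text for both inputs. Write $\rho_M(k)=\int_Gq^{M-k}(1-q)^k\,d\pi$, which is nonincreasing in $M$. Then

$$p(x')\ge\sum_I\rho_{\ell+r}(|I|)f(z_I),\qquad \operatorname{err}(G)\ge\sum_I\rho_n(|I|)(1-f(z_I)).$$

The binomial theorem gives $\sum_I\rho_{\ell+r}(|I|)=c_r^G$.

We claim that $\rho_{\ell+r}(k)\le(c_r^G/c_h^G)\rho_n(k)$ for $k\le\ell$. If $r\le n$, this follows from $\ell+r\ge n$. If $r>n$, consider the probability measure on $G$ proportional to $q^n\,d\pi$. The function $q^{r-n}$ is increasing and $((1-q)/q)^k$ is nonincreasing. Chebyshev's association inequality therefore gives

$$\rho_{\ell+r}(k)\le\rho_r(k)\le(c_r^G/c_n^G)\rho_n(k).$$

Combining these facts,

$$p(x')\ge c_r^G-\frac{c_r^G}{c_h^G}\operatorname{err}(G)=\frac{c_r^G}{c_h^G}\big(c_h^G-\operatorname{err}(G)\big).$$

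The first bound follows from $c_r^G\le c_h^G$. For the second, apply the association inequality to the nondecreasing functions $q^{r-h}$ and $\mathbf 1_G$ under the measure proportional to $q^h\,d\pi$. This gives $c_r^G/c_h^G\ge c_r/c_h$. □

**The closed form (2).** The CRR deletion bound minimizes the attacked probability over alignments and over functions of the set of surviving token occurrences. The proof above, with $G=[0,1]$, applies to these functions too. So the CRR bound is at least (2).

The alignment with $h$ substitutions and $r-h$ insertions attains (2). For $r\le n$, its shared outcomes have equal probabilities under the two inputs and total mass $c_r$. For $r>n$, only the empty outcome is shared, with probabilities $c_n$ and $c_r$. In both cases, placing the error $1-u$ on shared outcomes first, and assigning value zero to outcomes possible only under attack, gives (2).

*Proof of Proposition 6 for these kernels.* Let $t=t(w)$, and suppose that $x'\in\mathcal B_r(x)$ has $p(x')<\tau$. On the core, $q^r\ge1-rt$. The first bound in (13) gives $\tau>w(\eta-rt)$. Since $\tau\le\eta w/2$, we obtain $rt>\eta/2$. By (10),

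$$c_r\le\int e^{-r(1-q)}\,d\pi\le D_1(2/\eta)^\beta w.$$

Also $c_n\le\sigma\le w$. As $\eta\le1/2$, a sufficiently large constant $K$ gives $c_h=\max(c_r,c_n)\le\eta^{-K}w$. Hence $L_r(1-\eta^{-K}w)=0$. □

*Proof of Proposition 7 for these kernels.* Let $w=16y$ and $t=t(w)$, and suppose that $x'\in\mathcal B_r(x)$ has $p(x')<\tau$. The core lies in $G_j$, so its error is at most $y$. By (13),

$$16y(1-rt)-y<\tau\le y.$$

Similarly $16y(1-nt)\le c_n\le y$. Together these imply $ht\ge1/2$. Applying (11) with $\gamma=1/4$,

$$c_h-c_h^{G_j}\le16D_14^\beta e^{-Aj/4}y\le2^{-j}y$$

for a sufficiently large constant $A$. The second bound in (13) now yields

$$L_r\big(1-\operatorname{err}(G_j)-2^{-j}y\big)\le p(x')<\tau.\qquad\square$$

### B.3 Uniform Substitution

For this kernel we argue by modifying the detector. Given a successful attack, we construct another detector that has small total error and is defeated by the same attack. Property (1) then shows that the CRR bound could not have certified that radius.

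Put $\xi=q_0-q$. At rate $q$, a position shows its own token with probability $u$, and any specified other token with probability $v$, where

$$u=\frac1V+\xi,\qquad v=\frac1V-\frac\xi{V-1}=\frac q{V-1}.$$

For $t\ge0$, define

$$H(t)=\frac{t^2}{1/V+t},\qquad J(t)=t\log(1+Vt).$$

Both $H(t)/t$ and $J(t)/t$ are nondecreasing. Using the two scales together makes the constants independent of $V$.

In the next two lemmas,

$$w\le w_0,\qquad t=t(w),\qquad 0<\eta\le\tfrac12,\qquad\theta=\log\frac{w\eta}{2\tau}\ge1,$$

and $x'$ differs from $x$ at exactly $d$ positions.

**Lemma 9** (Successful attacks are distant). *If a detector has success at least $\eta$ on the core of mass $w$ and $p(x')<\tau$, then $dH(t)\ge\eta^2/25$ and $dJ(t)\ge\eta^2\theta/25$.*

*Proof.* Let $P$ and $P'$ be the joint laws of the rate and output under $x$ and $x'$, with the rate conditioned on the core. Then

$$\mathbb E_Pf\ge\eta,\qquad\mathbb E_{P'}f<\tau/w=\eta e^{-\theta}/2.$$

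In particular, $\mathrm{TV}(P,P')\ge\eta/2$.

On the core, $0\le\xi\le t$, $0\le u-v\le3\xi/2$, and $q\ge1/3$. The Hellinger affinity at one changed position is $1-(\sqrt u-\sqrt v)^2$, and

$$(\sqrt u-\sqrt v)^2\le(u-v)^2/u\le\tfrac94H(t).$$

At a fixed rate, affinities multiply across positions, and the squared total variation is at most one minus the squared affinity. Averaging over the rate gives $\mathrm{TV}(P,P')\le\sqrt{9dH(t)/2}$. Hence $dH(t)\ge\eta^2/18$.

The relative entropy at one changed position is

$$(u-v)\log(u/v)=(u-v)\log(1+V\xi/q)\le\tfrac92J(t).$$

So $\mathrm{KL}(P\|P')\le\frac92dJ(t)$. Let $\Lambda=\log(dP/dP')$. Since $\mathbb E_{P'}f\ge e^{-\theta}(\eta-P(\Lambda>\theta))$, we have $P(\Lambda>\theta)>\eta/2$. The function $z+e^{-z}-1$ is nonnegative, and is at least $z/e$ for $z\ge1$. Therefore

$$\mathrm{KL}(P\|P')=\mathbb E_P[\Lambda+e^{-\Lambda}-1]\ge\frac{\eta\theta}{2e}.$$

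This gives $dJ(t)\ge\eta\theta/(9e)\ge\eta^2\theta/25$. □

**Lemma 10** (Separating the inputs without knowing the rate). *Let $\gamma=\eta^2/50$ and $\kappa_0=1/960$, and suppose that $dH(t)\ge\gamma$ and $dJ(t)\ge\gamma\theta$. There are constants $D_2,K_0\ge1$ such that the following hold.*

*(a) For every $\lambda\ge1/(\kappa_0\gamma)$, some deterministic detector $\varphi_\lambda$ satisfies*

$$\operatorname{err}^{\varphi_\lambda}(G(\lambda t)^c)\le D_2\gamma^{-\beta}e^{-\kappa_0\gamma\lambda}w,\qquad p^{\varphi_\lambda}(x')\le D_2\gamma^{-\beta}e^{-\kappa_0\gamma\lambda}\,\frac{2\tau}\eta.$$

*(b) Some deterministic detector $\psi$ has total error at most $\eta^{-K_0}w$ and satisfies $p^\psi(x')\le\tau/2$.*

*Proof.* Put $T=\lambda t$. Among the $d$ changed positions, let $X+1/V$ be the fraction at which the output agrees with $x$. Let $X'+1/V$ be the fraction at which it agrees with $x'$. Define

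$$\varphi=\varphi_\lambda=\mathbf 1\{|X|>\max(T/2,|X'|)\}.$$

*Bounds at a fixed rate.* Under $x$, we have $\mathbb EX=\xi$ and $|\mathbb EX'|\le|\xi|/2$. Both underlying binomial means are at most $1/V+|\xi|$. Apply (9) to each with $s=|\xi|/4$. Except with probability $4e^{-dH(|\xi|)/40}$, we get $|X|>3|\xi|/4>|X'|$. Under $x'$ the roles of $X$ and $X'$ are exchanged. Thus

$$1-p_q^\varphi(x)\le4e^{-dH(|\xi|)/40}\ \ \text{if }|\xi|>T,\qquad p_q^\varphi(x')\le4e^{-dH(|\xi|)/40}\ \ \text{for all }\xi.\tag{14}$$

We need a second bound under $x'$. There, $X+1/V$ has mean $v\le3/(2V)$, and $|\mathbb EX|\le\min(|\xi|/2,1/V)$.

If $|\xi|\le T/2$ or $T\ge4/V$, then $\varphi=1$ forces $|X-\mathbb EX|\ge T/4$. By (9), this has probability at most

$$2\exp\Big(-\frac{dT}8\log(1+VT/6)\Big)\le2e^{-dJ(T)/48}.$$

In the remaining case, $H(|\xi|)\ge H(T/2)\ge VT^2/12\ge J(T)/12$, and (14) applies. So $p_q^\varphi(x')\le4e^{-dJ(T)/480}$ in all cases. Taking the geometric mean of this bound and (14) gives

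$$p_q^\varphi(x')\le4\exp\big(-\kappa_0dH(|\xi|)-\kappa_0dJ(T)\big).\tag{15}$$

*Averaging over the rate.* For $|\xi|>T$ we have $dH(|\xi|)\ge\gamma|\xi|/t$. By (14) and (11),

$$\operatorname{err}^\varphi(G(T)^c)\le4D_1(\kappa_0\gamma)^{-\beta}e^{-\kappa_0\gamma\lambda}w.$$

For every $\xi$ we have $dH(|\xi|)\ge\gamma(|\xi|/t-1)$, and also $dJ(T)\ge\gamma\lambda\theta$. By (15) and (10),

$$p^\varphi(x')\le4eD_1(\kappa_0\gamma)^{-\beta}w\,e^{-\kappa_0\gamma\lambda\theta}.$$

Both $\kappa_0\gamma\lambda$ and $\theta$ are at least one, so their product is at least $\kappa_0\gamma\lambda+\theta-1$. Since $we^{-\theta}=2\tau/\eta$, part (a) follows with $D_2=4e^2D_1\kappa_0^{-\beta}$.

For (b), take $\psi=\varphi_\lambda$ with $\lambda=(\kappa_0\gamma)^{-1}\log(4D_2\gamma^{-\beta}/\eta)$. Then $p^\psi(x')\le\tau/2$. The total error is at most $\pi(G(\lambda t))+w\le(D\lambda^\beta+1)w$. The coefficient is bounded by a polynomial in $1/\eta$, and hence by $\eta^{-K_0}$ for a constant $K_0$. □

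*Proof of Proposition 6 for this kernel.* Take $K\ge\max(4,K_0)$. Then $w\eta\ge8\tau$, so $\theta\ge1$. Suppose that $x'\in\mathcal B_r(x)$ has $p(x')<\tau$. Lemmas 9 and 10 provide a detector $\psi$ with total error at most $\eta^{-K}w$. Applying (1) to $\psi$ gives $L_r(1-\eta^{-K}w)\le p^\psi(x')<\tau$. □

*Proof of Proposition 7 for this kernel.* Take $w=16y$ and $\eta=1/2$, so that $\theta=\log(4y/\tau)>1$. The success on the core is at least $15/16$. Suppose that $x'\in\mathcal B_r(x)$ has $p(x')<\tau$. Lemmas 9 and 10 apply.

Let $\psi$ be the detector from Lemma 10(b). Its total error is at most $K_1y$, where $K_1=16\cdot2^{K_0}$. Put $\zeta=2^{-j}/(2K_1+1)$. For a sufficiently large constant $A$, Lemma 10(a) gives, for every $j\ge1$,

$$\operatorname{err}^{\varphi_{Aj}}(G_j^c)\le\zeta y,\qquad p^{\varphi_{Aj}}(x')\le\zeta\tau.$$

Consider the detector

$$\widetilde f=(1-2\zeta)\max(f,\varphi_{Aj})+2\zeta\psi.$$

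To bound its error, use $f$ on $G_j$ and $\varphi_{Aj}$ elsewhere. The total error is at most

$$\operatorname{err}(G_j)+\zeta y+2\zeta K_1y=\operatorname{err}(G_j)+2^{-j}y.$$

Its attacked probability is at most

$$(1-2\zeta)(1+\zeta)\tau+\zeta\tau=(1-2\zeta^2)\tau<\tau.$$

Applying (1) to $\widetilde f$ gives $L_r(1-\operatorname{err}(G_j)-2^{-j}y)<\tau$. □

### B.4 Confidence Bound from Localized Samples

Outer shells can have large mass. We need an accurate estimate for a shell only when its error is small, and this keeps the total cost at order $\epsilon^{-2}$.

**Lemma 11** (Refinement). *For $y\ge\sigma$ and $0<\epsilon\le1$, refinement uses $O(\epsilon^{-2}\log(2/\alpha))$ samples. With probability at least $1-\alpha/2$, its output satisfies $\widehat y\le1-p+\epsilon y$, and either $\widehat y=y$ or $\widehat y$ is safe.*

*Proof.* By (12), the number of samples is at most

$$j_1+O(\epsilon^{-2})\sum_{j\ge1}j^\beta2^{-j/2}\log(2^{j+2}/\alpha)=O(\epsilon^{-2}\log(2/\alpha)).$$

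Let $g_j=\operatorname{err}(S_j)$. By (8), the estimate for shell $j$ satisfies $|\sqrt{\pi(S_j)F_j}-\sqrt{g_j}|\le v_j$ except with probability $\alpha2^{-j-1}$. So with probability at least $1-\alpha/2$, for all $j\le j_1$,

$$g_j\le\widehat g_j\le g_j+4v_j\sqrt{g_j}+4v_j^2.\tag{16}$$

Assume that this event holds.

The term $j=0$ in (4) equals $y$. If $\widehat y<y$, then a minimizing index $j\ge1$ satisfies $\operatorname{err}(G_j)+2^{-j}y\le\widehat y<y$. Proposition 7 shows that $\widehat y$ is safe.

For the upper bound, let $j_*$ minimize $\operatorname{err}(G_j)+2^{-j}y$ over $0\le j\le j_1$. The minimum is at most $1-p+\epsilon y/2$, as the choice $j=j_1$ shows. For $1\le i\le j_*$, comparing $j_*$ with $i-1$ gives $g_i\le2^{1-i}y$. Using (16) and $2^{j_1}\le4/\epsilon$,

$$\sum_{i\le j_*}(\widehat g_i-g_i)\le\frac{4\sqrt2\,\epsilon y}{100}\sum_{i\ge1}2^{-i/4}+\frac{4\epsilon^2y}{10^4}\sum_{i=1}^{j_1}2^{i/2}\le0.3\,\epsilon y+0.003\,\epsilon y.$$

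The term $j_*$ in (4) is therefore at most $1-p+\epsilon y$. □

### B.5 Proof of Theorem 1

Choose $W_*\ge16$ so that $6e^{-W_*/2}\le w_0$ and $e^{-\sqrt{W_*}/K}\le1/16$.

*Number of search samples.* Either update replaces $W$ by $W'=W/2+\sqrt W$. Thus the sequence of widths is deterministic, $y_-$ never decreases, and $y_+$ never increases. We have

$$W'\le\frac{3W}4,\qquad\sqrt{W'}\le\frac{\sqrt W+1}{\sqrt2}.$$

The initial width is $W_0=\log(6/\sigma)>1$. After $i$ rounds,

$$\sqrt W\le2^{-i/2}\sqrt{W_0}+\frac1{\sqrt2-1}.$$

This is less than $4$ once $i\ge\log_2W_0$, so there are at most $\lceil\log_2W_0\rceil$ rounds.

A round uses at most $1+4K\log(W/\alpha)/\sqrt W$ samples. Read backwards, the widths exceed $16$ and grow by factors of at least $4/3$. The second terms therefore sum to $O(\log(2/\alpha))$. Adding the cost in Lemma 11 proves (5).

*Correctness of the search.* In a round of width $W$, put $\eta=e^{-\sqrt W/K}\le1/16$. The queried mass satisfies

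$$\eta^{-K}\sigma\le y_-e^{W/2}=w=y_+e^{-W/2}\le w_0.$$

Call the round misleading if at least half of its samples show an outcome whose probability is below $\eta$. At most one of the two outcomes can be this rare. Conditionally on the past, a round is therefore misleading with probability at most

$$2^m\eta^{m/2}\le\eta^{m/4}\le\alpha/W.$$

These probabilities sum to at most $\alpha/4$.

Suppose that no round is misleading. We show that $y_+$ remains safe and that $y_-\le\Delta$. Both statements hold initially. If $y_+$ is updated, the success on the core is at least $\eta$, so the new value $\eta^{-K}w$ is safe by Proposition 6. If $y_-$ is updated, the core has error at least $\eta w$, so the new value satisfies $\eta^Kw\le1-p\le\Delta$.

*Part (a).* The search ends with a safe level $y_+$ such that $\sigma\le y_+\le e^{W_*}\Delta$. Apply Lemma 11 with $\epsilon=\varepsilon e^{-W_*}$. With overall probability at least $1-3\alpha/4$, the number $\widehat y$ is safe and $\widehat y\le1-p+\varepsilon\Delta$. Hence $\widehat r=R(1-\widehat y)$ is valid and satisfies (6).

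*Part (b).* If $L_r(1)<\tau$, reject. Otherwise let $y_r$ be the largest $y\ge0$ with $L_r(1-y)\ge\tau$. It exists because $L_r$ is continuous and $L_r(0)=0$. Refine at level $y=y_r+\sigma$ with accuracy $\varepsilon/2$, and accept if $\widehat y\le y_r$.

Assume the event in Lemma 11. If the test accepts, then $\widehat y<y$, so $\widehat y$ is safe. Since $R(1-\widehat y)\ge r$, the radius $r$ is valid.

Conversely, suppose that $r\le R(p-\varepsilon\Delta)$. Then $y_r\ge1-p+\varepsilon\Delta$, so $y\ge(1+\varepsilon)\Delta$. It follows that

$$y_r-(1-p)=y-\Delta\ge\frac{\varepsilon y}{1+\varepsilon}\ge\frac{\varepsilon y}2.$$

Lemma 11 gives $\widehat y\le y_r$, and the test accepts. □

# C SAMPLING REQUIREMENTS AND PROOF OF THEOREM 4

For part (a), it suffices to treat $\varepsilon=1$ and $\alpha=1/2$. We construct $M$ deterministic detectors, on a common input, whose sets of acceptable answers are pairwise disjoint. Once its random seed is fixed, a procedure with $N$ binary queries has at most $2^N$ possible outputs. It is therefore correct on at most $2^N$ of these detectors. Averaging over the seed gives $2^N\ge M/2$.

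In each construction, $M\ge c\log(1/\sigma)-C'$ for positive constants $c$ and $C'$. This proves the claim when $\sigma$ is small. For the remaining values of $\sigma$, the claim is trivial after increasing $C$.

### C.1 Masking and Deletion

Let $\mu=a/(a+b)$, so that $c_{k+1}/c_k=(a+k)/(a+b+k)\ge\mu$. Put $k_0=0$, and let $k_i$ be the least $k$ with $c_k\le c_{k_{i-1}}/4$. Then $c_{k_i}\ge(\mu/4)^i$. Take

$$M=\left\lfloor\frac{\log(1/\sigma)}{\log(4/\mu)}\right\rfloor.$$

For $i\le M$ we have $c_{k_i}\ge\sigma>c_n$, and hence $k_i<n$.

For masking, let $f_i$ return the target label exactly when the output agrees with $x$ at one of the first $k_i$ positions. For deletion, let $x$ carry symbol $i$ on positions $k_{i-1}+1,\dots,k_i$, and symbol $M+1$ on all later positions. This is possible because $M+1\le\log_2(6/\sigma)\le V$. Let $f_i$ return the target label exactly when the output contains one of the symbols $1,\dots,i$.

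In both cases $p=1-c_{k_i}$. Replacing (for masking) or deleting (for deletion) the first $k_i$ tokens makes the target probability zero. So every valid radius is below $k_i$.

On the other hand, $\Delta\le2c_{k_i}$, which gives

$$L_{k_{i-1}}(p-\Delta)\ge c_{k_{i-1}}-3c_{k_i}\ge c_{k_i}\ge\tau.$$

An acceptable answer for $f_i$ must thus lie in $[k_{i-1},k_i)$. These intervals are disjoint. □

### C.2 Uniform Substitution

Put $\Gamma=4\cdot2^{K_0}+2$ and $w_i=w_0\Gamma^{-i}$. Let $M$ be the largest index with $w_M\ge16\tau$. For $0\le i\le M$, set $t_i=t(w_i)$, $\theta_i=\log(w_i/(4\tau))>1$, and

$$\delta_i=\frac1{100}\max\Big(\frac1{H(t_i)},\frac{\theta_i}{J(t_i)}\Big).$$

Let $d_i$ be the largest integer strictly below $\delta_i$. Since $H(t_i)\le t_i\le1/200$, we have $\delta_i\ge2$ and $d_i\ge\delta_i/2$. Take $n\ge n_0=\max_id_i$.

Any detector with total error at most $w_i/2$ has success at least $1/2$ on the core of mass $w_i$. By Lemma 9, no attack at distance at most $d_i$ defeats it. Since $L_r$ is the exact minimum over detectors,

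$$R(1-w_i/2)\ge d_i.\tag{17}$$

Because $d_i\ge\delta_i/2$, Lemma 10(b) applies at distance $d_i$ with $\eta=1/2$. It gives a deterministic detector $\psi_i$ with total error at most $2^{K_0}w_i$, for which radius $d_i$ is not valid. For $i\ge1$, this detector has

$$1-p+\Delta=2(1-p)+\tau\le(2\cdot2^{K_0}+1)w_i=w_{i-1}/2.$$

By (17), its acceptable answers lie in $[d_{i-1},d_i)$. Each such interval is nonempty, since $R(p)$ is always an acceptable answer. The sequence $d_i$ is therefore increasing, and the $M$ intervals are disjoint. This completes part (a). □

### C.3 Dependence on Accuracy and Confidence

For part (b), define two detectors $f_\pm$ for masking. Both equal $1$ if the output agrees with $x$ at one of the first $k$ positions. They equal $1/2\pm2\varepsilon$ if the first $k$ positions are all masked, and $0$ otherwise.

For $f_-$, replacing the first $k$ tokens gives target probability $(1/2-2\varepsilon)c_k<\tau$. Radius $k$ is therefore not valid.

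For $f_+$, we have $1-p=(1/2-2\varepsilon)c_k$ and $\Delta\le2c_k$. Hence

$$L_k(p-\varepsilon\Delta)\ge(1/2+2\varepsilon)c_k-2\varepsilon c_k=\tau,$$

and radius $k$ must be certified.

The procedure thus distinguishes $f_+$ from $f_-$ with both error probabilities at most $\alpha$. Each query contributes relative entropy at most

$$\frac{(4\varepsilon)^2}{1/4-4\varepsilon^2}\le86\varepsilon^2.$$

By the chain rule, the laws of the two transcripts have relative entropy at most $86N\varepsilon^2$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Therefore $2\alpha\ge\frac12e^{-86N\varepsilon^2}$, which rearranges to the claimed bound. □
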